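\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf The Local Maxima of Projection Pursuit with Several Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection pursuit with a single cumulant has no false local maxima in the independent component model, but it misses every signal for which that cumulant vanishes. A common remedy is to add up squared skewness and squared excess kurtosis. We determine what this does to the local maxima. False maxima appear, yet each lies within $6.184$ degrees of a true signal, whatever the dimension, the weights and the distributions. The sharp angle is found for every weighted sum of $q$th powers of absolute cumulants, and for squares it is always below $22.5$ degrees. For the skewness--kurtosis index we also give an exact pairwise criterion for false maxima to occur under some weighting, and show that their largest possible number with $d$ signals is $2^{d-1}-1$, up to sign. Under deflation the small errors can accumulate until the strongest signal is nearly uncorrelated with every output. In contrast, the symmetric criterion has no false critical points within a universal distance of the true solution.
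\end{abstract}

\section{INTRODUCTION}

\subsection{Projection pursuit with several cumulants}

Suppose that an observed $p$-vector is an invertible affine transformation of $d$ non-Gaussian signals and $p-d$ Gaussian noise variables, all independent. To extract the signals from the standardized observation $\bx_{st}$, \citet{virta2015,virta2016} maximize
\begin{equation}\label{eq:Galpha}
G_\alpha(\bu)=\alpha\,\gamma^2(\bu^T\bx_{st})+(1-\alpha)\,\kappa^2(\bu^T\bx_{st}),\qquad \|\bu\|=1,
\end{equation}
where $\gamma$ is skewness and $\kappa$ is excess kurtosis. For $0<\alpha<1$ a signal is visible as soon as one of its two cumulants is non-zero. The weight $\alpha=0.8$ gives the moment index of \citet{jones1987} and the statistic of \citet{jarque1987}. For later uses of \eqref{eq:Galpha}, see \citet{jin2019} and \citet{radojicic2021}. \citet{karvanen2004} combine absolute values instead of squares, and combinations of arbitrary orders appear in \citet{moreau2001} and \citet{cruces2004}.

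The justification of \eqref{eq:Galpha} in \citet{virta2016} is that the signals are its successive \emph{global} maximizers. The maximization is however carried out by local search. We therefore ask how far from a signal a \emph{local} maximum of such an index can be.

\subsection{Local maxima in ICA}

For a single cumulant, all local maxima are signal directions. This basic fact of independent component analysis (ICA) is due to \citet{delfosse1995} for kurtosis; see \citet{anandkumar2014} for the third-order tensor version. \citet{belkin2018} trace it to convexity in the squared coordinates and extend it to sums $\sum_l f_l(u_l)$ in which each $|f_l(\sqrt t)|$ is strictly convex. \citet{kumar2024} give a related sign condition on third derivatives. These results do not cover \eqref{eq:Galpha}. The index is not a sum over coordinates, and its linearization in the two cumulants has terms $c_1t^{3/2}+c_2t^2$ that need not be convex or concave.

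At the other extreme, entropy can have local optima at proper mixtures \citep{vrins2007}, and FastICA with popular non-polynomial nonlinearities can be attracted to an equal mixture of two signals \citep{wei2014}. In tensor decomposition, \citet{ge2017} and \citet{kileel2021} show that local maxima lie near true components. Their results concern a single order, require the objective value to be large enough, and depend on randomness or conditioning. For simultaneous extraction, \citet{jin2026} shows that the entrywise $\ell_4$-norm has no false maxima on the orthogonal group.

We show that indices with several cumulants lie strictly between the two extremes. They have false maxima, but all of these are confined to caps of an explicit universal radius around the signals. No condition on the value of the index or on the relative strengths of the signals is needed. We know of no earlier result that locates or counts the local maxima of such an index.

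\subsection{The structure of the paper}

Section \ref{sec:nota} fixes the model and the notation. The sharp angle is given in Section \ref{sec:angle}. Section \ref{sec:false} determines when \eqref{eq:Galpha} has false maxima and how many it can have. Section \ref{sec:all} draws the consequences for the deflation-based and symmetric approaches, and Section \ref{sec:disc} lists what remains open. All proofs are in the Appendix.

\section{NOTATION}\label{sec:nota}

\subsection{The model and the indices}

Let $\bx=\boldsymbol\mu+\boldsymbol\Omega\bz$, where $\boldsymbol\Omega$ is invertible and $\bz$ has independent standardized components, of which $z_{d+1},\ldots,z_p$ are Gaussian. The vector $\bx_{st}$ is an orthogonal transformation of $\bz$, so we may choose coordinates in which $\bx_{st}=\bz$. The signal directions are then the standard basis vectors $\pm\be_1,\ldots,\pm\be_d$. For a unit vector $\bu$, the coordinate $u_l$ is the correlation between $\bu^T\bz$ and $z_l$.

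Write $c_{rl}$ for the $r$th cumulant of $z_l$, with $\gamma_l:=c_{3l}$ and $\kappa_l:=c_{4l}$. The $r$th cumulant of $\bu^T\bz$ is $K_r(\bu):=\sum_l c_{rl}u_l^r$. We study the indices
\begin{equation}\label{eq:G}
G(\bu):=\sum_{r\in\cO}w_r|K_r(\bu)|^q,
\end{equation}
where $q\ge1$, all $w_r>0$, and $\cO$ is a finite set of integers with smallest element $a\ge3$ and largest element $b>a$. The index $G_\alpha$ is the case $\cO=\{3,4\}$, $q=2$, and $0<\alpha<1$ throughout.

\begin{assumption}\label{assu}
The moments of order $b$ exist, $d\ge1$, and $G(\be_l)>0$ for $l\le d$.
\end{assumption}

The last condition is a convention, as a component with $G(\be_l)=0$ can be counted as noise.

\subsection{Maxima and fixed points}

Local maxima, critical points and Hessians always refer to the restriction of the index to the unit sphere. A local maximum is \emph{non-degenerate} if its Hessian is negative definite.

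\begin{definition}
For $q=2$, a stable point is a critical point with $G(\bu)>0$ and a negative semidefinite Hessian. A local maximum or a stable point is false if it is not a signal direction.
\end{definition}

Some $K_r$ is a non-zero homogeneous polynomial, so $G>0$ almost everywhere on the sphere. Hence $G>0$ at every local maximum, and for $q=2$ every local maximum is a stable point.

The iteration that \citet{virta2016} recommend in practice is
\[
\Phi(\bu):=\frac{\mathbf T(\bu)}{\|\mathbf T(\bu)\|},\qquad
T_l(\bu):=3\alpha K_3(\bu)\gamma_lu_l^2+4(1-\alpha)K_4(\bu)\kappa_lu_l^3 .
\]
Here $\mathbf T$ is their modified gradient $\mathbf T^*_\alpha$, which is half the gradient of the polynomial $\alpha K_3^2+(1-\alpha)K_4^2$. Put $\lambda(\bu):=\sum_r rw_r|K_r(\bu)|^q$, so that $\bu^T\mathbf T(\bu)=\lambda(\bu)$. The fixed points of $\Phi$ are then the critical points with $G_\alpha>0$, and at such a point
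\begin{equation}\label{eq:DPhi}
D\Phi=\mathbf I+(2\lambda)^{-1}\operatorname{Hess}G_\alpha .
\end{equation}
A fixed point is \emph{attracting} if the eigenvalues of $D\Phi$ lie in $(-1,1)$. By \eqref{eq:DPhi} it is then a non-degenerate local maximum, as in the analogous result of \citet{wei2014}.

\section{THE LOCATION OF THE LOCAL MAXIMA}\label{sec:angle}

Define $\theta^*:=\pi/4$ for $q=1$ and, for $q>1$,
\begin{equation}\label{eq:theta}
\theta^*:=\frac12\arctan\left(\frac{1}{\sqrt{q-1}}\cdot\frac{b-a}{\sqrt{a(a-2)}+\sqrt{b(b-2)}}\right).
\end{equation}

\begin{theorem}\label{theo:angle}
(i) Let $\bu$ be a local maximum of $G$, or a stable point if $q=2$. Then $u_l=0$ for all $l>d$, and $|u_k|\ge\cos\theta^*$ for exactly one $k\le d$.

(ii) Fix $\cO$, $q$, the weights, and $p\ge d\ge2$. For every $\theta\in(0,\theta^*)$ there are signal distributions for which $\cos\theta\,\be_1+\sin\theta\,\be_2$ is a non-degenerate local maximum of $G$.
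\end{theorem}

We call $k$ the \emph{leader} of $\bu$. The sharp angle depends only on the exponent and the two extreme orders. For $G_\alpha$ it is
\[
\theta^*=\frac12\arctan\frac{1}{\sqrt3+\sqrt8}=6.18\ldots^\circ,
\]
so every local maximum has absolute correlation above $0.994$ with one signal. The angle is the same for all $\alpha\in(0,1)$, although no false maxima exist at the two endpoints.

The second factor in \eqref{eq:theta} is less than one and tends to one as $b\to\infty$. Thus every local maximum of any weighted sum of squared cumulants is within $\pi/8$ of a signal, and $\pi/8$ is the best constant valid for all such sums. Squaring is essential here. With $\alpha|\gamma|+(1-\alpha)|\kappa|$ a local maximum can be arbitrarily close to an equal mixture of two signals.

The bound carries over to algorithms and to samples.

\begin{corollary}\label{cor:algo}
Consider the index $G_\alpha$.

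(i) Every attracting fixed point of $\Phi$ is within the angle $\theta^*$ of a signal direction, and no smaller angle has this property for all distributions.

(ii) From almost every initial value, the gradient ascent flow converges to a stable point, and hence to a point within $\theta^*$ of a signal direction.

(iii) Let $\hat G_\alpha$ be computed from a random sample of size $n$, with $\boldsymbol\Omega=\mathbf I_p$. Almost surely, as $n\to\infty$, every limit point of local maxima of $\hat G_\alpha$ with values bounded away from zero is a stable point of $G_\alpha$, and every non-degenerate local maximum of $G_\alpha$ is a limit of local maxima of $\hat G_\alpha$.
\end{corollary}

\section{THE FALSE MAXIMA OF THE SKEWNESS--KURTOSIS INDEX}\label{sec:false}

\subsection{Existence}

For $g,h>0$ and $1/g<\xi<h^{-1/4}$, let
\[
H(\xi;g,h):=\frac{1}{g\xi-1}+\frac{2}{1+h\xi^2}+\frac{2\xi^2}{1+\xi^2}+\frac{3g\xi^3}{1+g\xi^3}+\frac{4h\xi^4}{1-h\xi^4}.
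\]

\begin{definition}
A signal $l$ interferes with a signal $k$ if $\gamma_k\kappa_k\ne0$, the ratios $g=|\gamma_l/\gamma_k|$ and $h=-\kappa_l/\kappa_k$ are positive, and $H(\xi;g,h)<1$ for some $\xi$ in the above range.
\end{definition}

A false maximum may involve many signals, but the possibility of having one is decided by pairs.

\begin{theorem}\label{theo:pair}
(i) The index $G_\alpha$ has a false local maximum for some $\alpha\in(0,1)$ if and only if one signal interferes with another.

(ii) If $\bu$ is a false stable point with leader $k$, then $\gamma_k\kappa_k\neq0$, and every $l\ne k$ with $u_l\ne0$ satisfies
\begin{equation}\label{eq:ratios}
|\gamma_l/\gamma_k|>37\qquad\text{and}\qquad \kappa_l/\kappa_k<-300 .
\end{equation}
For each $\alpha$, this fails if $37$ is replaced by $38$ or if $300$ is replaced by $302$.
\end{theorem}

In particular, there are no false maxima when the excess kurtoses have a common sign. More generally, suppose that no pair satisfies \eqref{eq:ratios}. This property is preserved when a signal is removed. By Corollary \ref{cor:algo}, deflation with gradient ascent from uniformly random initial values then recovers all signals exactly with probability one.

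Standard distributions can interfere. Take $\alpha=0.8$, a Binomial$(20,0.44)$ signal and a standard lognormal signal, so that $g\approx114.4$ and $h\approx1142.8$. The function $F_l$ in \eqref{eq:F} changes from positive to negative on $[0.085,0.088]$, where $H<0.9$. This gives a false maximum about $5^\circ$ from the binomial signal.

\subsection{Number}

\begin{theorem}\label{theo:count}
Two stable points of $G_\alpha$ with the same set of non-zero coordinates are equal up to sign. Up to sign, $G_\alpha$ has at most $2^{d-1}-1$ false stable points. For every $\alpha\in(0,1)$ and $p\ge d\ge2$ there are signal distributions for which it has exactly $2^{d-1}-1$ false local maxima up to sign, all of them attracting fixed points of $\Phi$.
\end{theorem}

In the extremal example all false maxima surround a single weak signal. Each of the other $d-1$ signals can be present in the projection or absent from it, independently of the rest.

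\section{ESTIMATING ALL THE SIGNALS}\label{sec:all}

\subsection{The deflation-based approach}

Deflation searches for $\bu_j$ in the orthogonal complement of $\bu_1,\ldots,\bu_{j-1}$. Call $\bu_1,\ldots,\bu_d$ a \emph{local deflation solution} if each $\bu_j$ is an attracting fixed point of the iteration restricted to that complement. Each $\bu_j$ is then a non-degenerate local maximum of its own problem. Theorem \ref{theo:angle} might suggest that such a solution approximately recovers every signal. This is not so.

\begin{theorem}\label{theo:cascade}
For every $\alpha\in(0,1)$ and $\epsilon>0$ there is a constant $c$ with the following property. For all $p\ge d\ge2$ there are signal distributions, with $z_d$ having both the largest $|\gamma|$ and the largest $|\kappa|$, and a local deflation solution such that
\[
u_{jj}^2\ge1-\epsilon\quad\text{for all } j<d,\qquad u_{jd}^2\le c/d\quad\text{for all } j\le d .
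\]
\end{theorem}

Each of the first $d-1$ outputs is almost a pure signal, but it takes a small part of the strongest signal with it. In the end no output resembles the strongest signal. For large $d$ the last output resembles no signal at all, since $u_{dj}^2\le1-u_{jj}^2\le\epsilon$ for $j<d$. The order $1/d$ is the smallest possible for outputs that span the signal subspace.

\subsection{The symmetric approach}

The symmetric approach maximizes $\sum_{k=1}^dG_\alpha(\bv_k)$ over the $d\times p$ matrices $\bV$ with orthonormal rows $\bv_k^T$. By Theorem \ref{theo:angle}(ii), false maxima of $G_\alpha$ can be arbitrarily close to a signal. The symmetric criterion has no such points.

\begin{theorem}\label{theo:sym}
Let $\bV_0=(\mathbf I_d,\mathbf 0)$. If the spectral norm of $\bV-\bV_0$ lies in $(0,1/3]$, then $\bV$ is not a critical point of the symmetric criterion.
\end{theorem}

The same holds around every signed row permutation of $\bV_0$. The radius does not depend on $d$, $p$, $\alpha$ or the distributions.

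\section{DISCUSSION}\label{sec:disc}

Adding squared cumulants of different orders destroys the exactness of local maxima, but the worst-case error in one direction is the explicit angle \eqref{eq:theta}. For skewness and kurtosis the error is small, and it occurs only when the signals differ greatly in strength and have kurtoses of opposite signs. The real danger is its accumulation. By \eqref{eq:ratios} the signal with the largest index value is never the leader of a false maximum. This gives a new reason for the advice of \citet{virta2016} to initialize deflation so that the signals are found in decreasing order of the index.

Three questions are left open. We have described the attracting fixed points of $\Phi$, but have not excluded other attractors. Theorem \ref{theo:sym} says nothing about the symmetric criterion far from the true solutions. Finally, the exact count in Theorem \ref{theo:count} is proved only for squared cumulants of orders three and four.

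\appendix

\section{APPENDIX}

\subsection{Some preliminaries}

\begin{lemma}\label{lem:exist}
Every sufficiently small vector in $\mathbb R^{b-2}$ is the vector of cumulants of orders $3,\ldots,b$ of a standardized random variable.
\end{lemma}

\begin{proof}
Add to the standard normal density the function $P\,1_{[-1,1]}$, where $P$ is a polynomial of degree at most $b$. The linear map from $P$ to $(\int_{-1}^1s^jP(s)\,ds)_{j=0}^b$ is invertible, its matrix being a Gram matrix. Small cumulants correspond to moments close to the normal ones. They are therefore matched by a small $P$, for which the density remains positive.
\end{proof}

Multiplying all $c_{rl}$, $r\ge3$, by one positive number multiplies $G$ by a constant and leaves $\Phi$ unchanged. In the constructions below we may thus prescribe arbitrary real cumulants and rescale them at the end.

\begin{lemma}\label{lem:pad}
Let $\bu$ be a critical point of $G$ among the unit vectors supported on a set $\cS$. Suppose that $G(\bu)>0$ and that $G$ is smooth near $\bu$. Then $\bu$ is critical on the whole sphere, and its Hessian is the direct sum of the restricted Hessian and $-q\lambda(\bu)\mathbf I$. For $G_\alpha$, the additional eigenvalues of $D\Phi$ are zero.
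\end{lemma}

\begin{proof}
Write a nearby point as $(1-\|\bv\|^2)^{1/2}\tilde\bu+\bv$, where $\tilde\bu$ is a unit vector supported on $\cS$ and $\bv$ is supported outside $\cS$. There $K_r=(1-\|\bv\|^2)^{r/2}K_r(\tilde\bu)+O(\|\bv\|^3)$, so $G=G(\tilde\bu)-\frac q2\lambda(\tilde\bu)\|\bv\|^2+O(\|\bv\|^3)$. The last claim follows from \eqref{eq:DPhi}.
\end{proof}

\subsection{Proofs of Section \ref{sec:angle}}

As in \citet{belkin2018}, we work with the squared coordinates $t_l:=u_l^2$. Fix $\bu$ with $G(\bu)>0$, and let sums over $r$ run over the orders with $K_r(\bu)\ne0$. Define
\[
\omega_r:=\frac{rw_r|K_r(\bu)|^q}{\lambda(\bu)},\quad
m_{rl}:=\frac{c_{rl}u_l^r}{K_r(\bu)},\quad
\delta_{rl}:=m_{rl}-t_l,\quad \bar r:=\sum_r\omega_rr .
\]
Then $\sum_r\omega_r=1$ and $\sum_l\delta_{rl}=0$. Put
\[
Q_l:=(q-1)\sum_r\omega_rr\delta_{rl}^2+(1-2t_l)\sum_r\omega_rr\delta_{rl}+(\bar r-2)t_l(1-t_l).
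\]

\begin{lemma}\label{lem:second}
Let $\bu$ be a local maximum, or a stable point with $q=2$. If $0<t_l<1$, then $\sum_r\omega_r\delta_{rl}=0$ and $Q_l\le0$.
\end{lemma}

\begin{proof}
Let $\tilde G$ be $G$ without the terms for which $K_r(\bu)=0$. The removed terms are non-negative and vanish at $\bu$. Hence $\tilde G$, which is smooth near $\bu$, has zero gradient and a negative semidefinite Hessian at $\bu$.

Move along the sphere by multiplying $u_l$ by $(t/t_l)^{1/2}$ and all other coordinates by $\{(1-t)/(1-t_l)\}^{1/2}$. This multiplies $K_r$ by
\[
m_{rl}\left(\frac{t}{t_l}\right)^{r/2}+(1-m_{rl})\left(\frac{1-t}{1-t_l}\right)^{r/2}.
\]
With $\sigma:=t_l(1-t_l)$, the first two derivatives of this factor at $t=t_l$ are $r\delta_{rl}/(2\sigma)$ and $r(r-2)\{\sigma+(1-2t_l)\delta_{rl}\}/(4\sigma^2)$. Consequently
\begin{equation}\label{eq:derivs}
\tilde G'=\frac{q\lambda}{2\sigma}\sum_r\omega_r\delta_{rl},\qquad
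\tilde G''=\frac{q\lambda}{4\sigma^2}\Big\{Q_l-2(1-2t_l)\sum_r\omega_r\delta_{rl}\Big\},
\end{equation}
and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:angle}]
(i) If $\bu=\pm\be_l$, then $l\le d$ because $G(\bu)>0$. Otherwise Lemma \ref{lem:second} applies to every $l$ in the support of $\bu$. A noise coordinate has $\delta_{rl}=-t_l$ for all $r$, so it cannot be in the support.

For $l$ in the support, $Q_l\le0$ implies $(1-2t_l)\sum_r\omega_rr\delta_{rl}<0$. The numbers $\sum_r\omega_rr\delta_{rl}$ add up to zero over the support, so one of them is non-negative. Its index $k$ satisfies $t_k>1/2$. This settles the case $q=1$, and shows that no other coordinate can reach $\cos\theta^*$ in absolute value.

Let $q>1$ and write $t_k=\cos^2\theta$ with $0<\theta<\pi/4$. Put $\epsilon:=\cos2\theta/\{2(q-1)\}$ and $\tilde r:=(\sum_r\omega_r/r)^{-1}$. Completing the square gives
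\[
Q_k=(q-1)\Big\{\sum_r\omega_rr(\delta_{rk}-\epsilon)^2-\bar r\epsilon^2\Big\}+\tfrac14(\bar r-2)\sin^22\theta .
\]
Since $\sum_r\omega_r(\delta_{rk}-\epsilon)=-\epsilon$, the Cauchy--Schwarz inequality bounds the sum in braces from below by $\tilde r\epsilon^2$. Thus
\begin{equation}\label{eq:Qlower}
4Q_k\ge(\bar r-2)\sin^22\theta-\frac{\bar r-\tilde r}{q-1}\cos^22\theta,
\end{equation}
with equality if $\delta_{rk}=\epsilon(1-\tilde r/r)$.

As in the Kantorovich inequality, we use the chord bound $1/r\le(a+b-r)/(ab)$ on $[a,b]$. It gives $\bar r-\tilde r\le(\bar r-a)(b-\bar r)/(a+b-\bar r)$. Writing $\bar r=(1-\omega)a+\omega b$ and applying the Cauchy--Schwarz inequality to the denominator,
\begin{align}
\frac{\bar r-\tilde r}{\bar r-2}
&\le\frac{(b-a)^2\omega(1-\omega)}{\{(1-\omega)b+\omega a\}\{\omega(b-2)+(1-\omega)(a-2)\}}\notag\\
&\le\frac{(b-a)^2}{\{\sqrt{b(b-2)}+\sqrt{a(a-2)}\}^2}.\label{eq:means}
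\end{align}
Now $Q_k\le0$, \eqref{eq:Qlower} and \eqref{eq:means} give $\theta\le\theta^*$.

(ii) Take $\omega_a=1-\omega$ and $\omega_b=\omega$, where $\omega\in(0,1)$ solves $\omega^2/(1-\omega)^2=b(a-2)/\{a(b-2)\}$. Both inequalities in \eqref{eq:means} are then equalities. For $r\in\{a,b\}$ put $\delta_r:=\epsilon(1-\tilde r/r)$, with $\epsilon$ as above if $q>1$ and with $\epsilon$ large if $q=1$. Then $\sum_r\omega_r\delta_r=0$. Define $K_r>0$ by $rw_rK_r^q=\omega_r$ and set
\[
c_{r1}=K_r\frac{\cos^2\theta+\delta_r}{\cos^r\theta},\qquad c_{r2}=K_r\frac{\sin^2\theta-\delta_r}{\sin^r\theta}.
\]
Set $c_{al}=1$ for $3\le l\le d$, and let all other cumulants of orders $3,\ldots,b$ vanish. Assumption \ref{assu} holds because $\sum_r\omega_r\delta_r=0$.

The index is smooth near $\bu=\cos\theta\,\be_1+\sin\theta\,\be_2$, where $K_r(\bu)=K_r$ and $\delta_{r1}=\delta_r$. For $q>1$ we have equality in \eqref{eq:Qlower}, so $\theta<\theta^*$ gives $Q_1<0$. For $q=1$ we have $Q_1=-\epsilon(\bar r-\tilde r)\cos2\theta+\frac14(\bar r-2)\sin^22\theta<0$ for large $\epsilon$. By \eqref{eq:derivs} and Lemma \ref{lem:pad}, $\bu$ is a non-degenerate local maximum.
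\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:algo}]
(i) Attracting fixed points are local maxima. In the example just constructed, \eqref{eq:DPhi} and \eqref{eq:derivs} show that the eigenvalue of $D\Phi$ along the circle is $1+4Q_1/\sin^22\theta$. The other eigenvalues are zero. As $\theta\uparrow\theta^*$, $Q_1$ tends to zero from below, so the point is attracting for $\theta$ close to $\theta^*$.

(ii) Every trajectory of an analytic gradient flow on a compact analytic manifold converges to a critical point \citep{loja1984}. Almost every initial value has $G_\alpha>0$, and the flow does not decrease $G_\alpha$. For a $C^1$ self-map of a manifold with everywhere invertible derivative, the initial values whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set \citep{lee2019}. Applied to the time-one map of the flow, this excludes limits whose Hessian has a positive eigenvalue.

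(iii) On the sphere, $\hat G_\alpha$ is a polynomial of degree at most eight whose coefficients converge almost surely to those of $G_\alpha$. Hence $\hat G_\alpha\to G_\alpha$ in $C^2$. The conditions on the gradient and the Hessian pass to the limit, and non-degenerate maxima persist by the implicit function theorem.
\end{proof}

\subsection{Proofs of Section \ref{sec:false}}

We first determine the signs at a false stable point.

\begin{lemma}\label{lem:signs}
Let $\bu$ be a false stable point of $G_\alpha$ with support $\cS$ and leader $k$. Then $K_3(\bu)K_4(\bu)\ne0$, $m_{3l}>0$ for all $l\in\cS$, and $m_{4k}>0>m_{4l}$ for all $l\in\cS\setminus\{k\}$.
\end{lemma}

\begin{proof}
If only one $K_r(\bu)$ were non-zero, Lemma \ref{lem:second} would give $\delta_{rk}=0$ and then $Q_k>0$, a contradiction. So $\omega:=\omega_4\in(0,1)$. By the same lemma, $\delta_{3l}=\omega\Delta_l$ and $\delta_{4l}=-(1-\omega)\Delta_l$ for some $\Delta_l$, and
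\[
Q_l=\omega(1-\omega)\{(4-\omega)\Delta_l^2-(1-2t_l)\Delta_l\}+(1+\omega)t_l(1-t_l)\le0 .
\]
For $l=k$ the expression in braces is negative, so $-t_k<\Delta_k<0$. Hence $m_{3k},m_{4k}>0$. For $l\ne k$ we have $t_l<1/2$ and $\omega(1-\omega)(1-2t_l)\Delta_l\ge(1+\omega)t_l(1-t_l)$. This gives $(1-\omega)\Delta_l>t_l$, and hence $m_{3l}>0>m_{4l}$.
\end{proof}

This suggests the following coordinates. Fix $k$ with $\gamma_k\kappa_k\ne0$, and a non-empty set $L$ of other signals for which $g_l:=|\gamma_l/\gamma_k|$ and $h_l:=-\kappa_l/\kappa_k$ are positive. Consider the unit vectors proportional to $\operatorname{sgn}(\gamma_k)\be_k+\sum_{l\in L}\operatorname{sgn}(\gamma_l)\xi_l\be_l$, and put
\[
M_2:=\sum_{l\in L}\xi_l^2,\qquad M_3:=\sum_{l\in L}g_l\xi_l^3,\qquad M_4:=\sum_{l\in L}h_l\xi_l^4 .
\]
By Lemma \ref{lem:signs}, every false stable point is of this form up to sign, with $L=\cS\setminus\{k\}$, $0<\xi_l<1$ and $1-M_4=1/m_{4k}>0$. In these coordinates
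\[
G_\alpha=\alpha\gamma_k^2\frac{(1+M_3)^2}{(1+M_2)^3}+(1-\alpha)\kappa_k^2\frac{(1-M_4)^2}{(1+M_2)^4}.
\]
Define
\[
R:=\frac{(1+M_2)(1+M_3)}{1-M_4},\qquad C:=\frac{4(1-\alpha)\kappa_k^2}{3\alpha\gamma_k^2},\qquad \rho:=\frac RC,
\]
\begin{equation}\label{eq:F}
F_l:=\rho\,(g_l\xi_l-1)-(1+h_l\xi_l^2).
\end{equation}
Taking the ratio of the $l$th and $k$th coordinates of $\mathbf T$ shows that $\Phi$ acts as
\begin{equation}\label{eq:map}
\xi_l\mapsto\frac{\rho g_l\xi_l^2-h_l\xi_l^3}{1+\rho}=\xi_l\Big(1+\frac{F_l}{1+\rho}\Big).
\end{equation}
For positive $\xi_l$ with $M_4<1$, let $y_l:=\log\xi_l$. Differentiation gives
\begin{equation}\label{eq:grad}
\frac{\partial G_\alpha}{\partial y_l}=\frac{8(1-\alpha)\kappa_k^2(1-M_4)}{(1+M_2)^4}\,\xi_l^2\Big(F_l-\frac{\sum_j\xi_j^2F_j}{1+M_2}\Big).
\end{equation}
Thus $\nabla_yG_\alpha=\mathbf N\mathbf F$, where $\mathbf N$ is a positive multiple of the matrix $\operatorname{diag}(\xi_l^2)-(\xi_l^2\xi_j^2)_{l,j}/(1+M_2)$. This matrix is positive definite by the Cauchy--Schwarz inequality. The critical points are therefore the zeros of $\mathbf F$, and at such a point $g_l\xi_l>1$ and the Hessian is $\mathbf N\,D\mathbf F$. Finally, put
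\begin{align*}
\phi_l&:=\frac{d}{dy_l}\log\frac{1+h_l\xi_l^2}{g_l\xi_l-1}=1-\frac1{g_l\xi_l-1}-\frac2{1+h_l\xi_l^2},\\
\beta_l&:=\frac{\partial\log R}{\partial y_l}=\frac{2\xi_l^2}{1+M_2}+\frac{3g_l\xi_l^3}{1+M_3}+\frac{4h_l\xi_l^4}{1-M_4}.
\end{align*}
At a zero of $\mathbf F$,
\begin{equation}\label{eq:DF}
\frac{\partial F_l}{\partial y_j}=(1+h_l\xi_l^2)\,(\beta_j-\phi_l1_{\{j=l\}}).
\end{equation}
When $L=\{l\}$, we have $\beta_l-\phi_l=H(\xi_l;g_l,h_l)-1$.

\begin{lemma}\label{lem:perron}
At a false stable point, $0<\phi_l<1$ for all $l\in L$ and $\sum_l\beta_l/\phi_l\le1$. The leader has a strictly smaller $|\gamma|$ than the other signals in the support.
\end{lemma}

\begin{proof}
The matrix $D\mathbf F$ is the product of the positive definite matrix $\mathbf N^{-1}$ and a negative semidefinite matrix, so its eigenvalues are real and non-positive. By \eqref{eq:DF} its off-diagonal entries are positive. The Perron--Frobenius theorem then provides an eigenvector $(\eta_l)$ with positive entries. It satisfies $0<\sum_j\beta_j\eta_j\le\phi_l\eta_l$ for each $l$. Hence $\phi_l>0$ and $\beta_l/\phi_l\le\beta_l\eta_l/\sum_j\beta_j\eta_j$, and we sum over $l$. Finally, $g_l\xi_l>1$ gives $\phi_l<1$, and together with $\xi_l<1$ it gives $g_l>1$.
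\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:pair}]
(i) Suppose that $H(\xi;g_l,h_l)<1$, and take $L=\{l\}$. As $\alpha$ runs through $(0,1)$, $C$ takes every positive value, so we can arrange that $F_l=0$ at $\xi$. By \eqref{eq:DF} and Lemma \ref{lem:pad}, this point is a non-degenerate false local maximum.

Conversely, consider a false stable point and put
\[
A_2:=\frac{\sum_j\xi_j^2/\phi_j}{1+M_2},\qquad A_3:=\frac{\sum_jg_j\xi_j^3/\phi_j}{1+M_3},\qquad A_4:=\frac{\sum_jh_j\xi_j^4/\phi_j}{1-M_4}.
\]
Lemma \ref{lem:perron} gives $2A_2+3A_3+4A_4\le1$, so $A_2,A_3<1<1/\phi_j$. For each $l\in L$,
\[
\xi_l^2/\phi_l=A_2(1+M_2)-\sum_{j\ne l}\xi_j^2/\phi_j\le A_2(1+\xi_l^2),
\]
with strict inequality if $|L|\ge2$. Likewise $g_l\xi_l^3/\phi_l\le A_3(1+g_l\xi_l^3)$, and clearly $h_l\xi_l^4/\phi_l\le A_4(1-h_l\xi_l^4)$. The last three terms of $H$ thus add up to at most $\phi_l$. That is,
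\begin{equation}\label{eq:Hle}
H(\xi_l;g_l,h_l)\le1\qquad\text{for all } l\in L,
\end{equation}
with strict inequality if $|L|\ge2$.

It remains to treat a local maximum with $L=\{l\}$. Suppose that $H\ge1$ on its whole range. The function $\log\{R(g_l\xi_l-1)/(1+h_l\xi_l^2)\}$ has derivative $H-1$ in $y_l$, which has finitely many zeros, so it is strictly increasing. Then $F_l$ changes from negative to positive at the critical point. By \eqref{eq:grad} that point is a strict minimum along the circle, a contradiction.

(ii) By \eqref{eq:Hle} it suffices to show that $H(\xi;g,h)\le1$ implies $g>37$ and $h>300$. With $X:=(1+g\xi^3)/(g\xi-1)$ and $Y:=(1-h\xi^4)/(1+h\xi^2)$,
\begin{align}
\frac1{g\xi-1}+\frac{3g\xi^3}{1+g\xi^3}&=\frac{X+3\xi^2/X+2\xi^2}{1+\xi^2}\ge\frac{2\sqrt3\,\xi+2\xi^2}{1+\xi^2},\label{eq:gpart}\\
\frac2{1+h\xi^2}+\frac{4h\xi^4}{1-h\xi^4}&=\frac{2Y+4\xi^2/Y-2\xi^2}{1+\xi^2}\ge\frac{4\sqrt2\,\xi-2\xi^2}{1+\xi^2}.\label{eq:hpart}
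\end{align}
Together these give $(2\sqrt3+4\sqrt2)\xi\le1-\xi^2$, and so $\xi<0.109$.

Suppose that $g\le37$, and put $s=g\xi\in(1,4.04)$. By \eqref{eq:hpart},
\[
H\ge\frac1{s-1}+\frac{3s\xi^2}{1+s\xi^2}+\frac{4\sqrt2\,\xi}{1+\xi^2}.
\]
For fixed $s$ the right side increases in $\xi<1$, and $\xi\ge s/37$. Hence
\[
H\ge f_1(s):=\frac1{s-1}+\frac{3s^3}{1435}+0.151s .
\]
The function $f_1$ is convex, with $f_1(3.16)>1.006$ and $|f_1'(3.16)|<0.001$. Its tangent at $3.16$ therefore exceeds one on $(1,4.04)$, a contradiction.

Suppose that $h\le300$, and put $s=\sqrt h\,\xi$. Then $s<2$, and $s>1$ because $2/(1+s^2)<1$. In the same way, \eqref{eq:gpart} and $\xi\ge s/\sqrt{300}$ give
\[
H\ge f_2(s):=\frac2{1+s^2}+\frac{4s^4}{300-s^4}+\frac{60s+4s^2}{300+s^2}.
\]
All three terms are convex on $[1,2]$; the second derivative of the last has the sign of $s^3-60s^2-900s+6000$. Since $f_2(1.637)>1.0015$ and $|f_2'(1.637)|<0.001$, we again have a contradiction.

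Finally, $H(0.085;38,1000)<0.995$ and $H(0.094;80,302)<0.9997$. For a given $\alpha$, the value of $C$ that makes $F_l=0$ can be obtained by choosing $\kappa_k/\gamma_k$. This yields false maxima with $g=38$ and with $h=302$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:count}]
\emph{Uniqueness.} The case of a single non-zero coordinate is trivial. Take two false stable points with the same support. By Lemma \ref{lem:perron} they have the same leader, so both can be written in the coordinates $y_l$, $l\in L$. We join them by a curve.

On the range $g_l\xi_l>1$, the function $\phi_l$ increases in $y_l$ and is less than one. It is positive on a half-line $I_l$. On $I_l$ it is concave: the function $1/(g_le^y-1)$ is convex, and $2/(1+h_le^{2y})$ is convex where $h_le^{2y}>1$, which holds when $\phi_l>0$. The map
\[
y_l\mapsto\tau=\log\frac{1+h_l\xi_l^2}{g_l\xi_l-1}
\]
is increasing on $I_l$. Denote its inverse by $y_l(\tau)$. With dots for derivatives in $y_l$ and primes for derivatives in $\tau$,
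\begin{equation}\label{eq:yder}
y_l'=\frac1{\phi_l}>1,\qquad y_l''=-\frac{\dot\phi_l}{\phi_l^3},\qquad
y_l'''=\frac{3\dot\phi_l^2}{\phi_l^5}-\frac{\ddot\phi_l}{\phi_l^4}\ge\frac{3(y_l'')^2}{y_l'} .
\end{equation}
By $\mathbf F=\mathbf 0$ and Lemma \ref{lem:perron}, each of the two stable points lies on the curve $(y_l(\tau))_{l\in L}$, at $\tau=\log\rho$. Suppose that they are distinct, with parameters $\tau_1<\tau_2$. Since $M_4$ increases along the curve, $M_4\le M_4(\tau_2)<1$ on $[\tau_1,\tau_2]$. Regard $R$ as a function of $\tau$. As $R'/R=\sum_l\beta_l/\phi_l$, we have
\begin{equation}\label{eq:ends}
e^{-\tau}R=C\quad\text{and}\quad R'-R\le0\qquad\text{at }\tau=\tau_1,\tau_2 .
\end{equation}

We claim that $R'''>R'$ on $[\tau_1,\tau_2]$. The expansion $R=(1+M_2)(1+M_3)\sum_{n\ge0}M_4^n$ writes $R-1$ as a series of monomials in the $\xi_l$, of degree at least two and with positive coefficients. It converges geometrically and may be differentiated term by term. A monomial has the form $P=e^Y$ with $Y=\sum_lj_ly_l$. By \eqref{eq:yder} we have $Y'>2$, and the Cauchy--Schwarz inequality gives $Y'''\ge3(Y'')^2/Y'$. Therefore
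\begin{align*}
\frac{P'''-P'}{P}&=(Y')^3+3Y'Y''+Y'''-Y'\\
&\ge\frac3{Y'}\Big(Y''+\frac{(Y')^2}2\Big)^2+Y'\Big(\frac{(Y')^2}4-1\Big)>0,
\end{align*}
which proves the claim.

Let $D:=R'-R$. Then $(e^\tau D')'=e^\tau(R'''-R')>0$, so $D'$ has at most one zero and can only change from negative to positive. As $D\le0$ at both endpoints, $D<0$ in between. Hence $e^{-\tau}R$ is strictly decreasing, contradicting \eqref{eq:ends}.

\emph{Upper bound.} Call a set false if it is the support of a false stable point. By Lemma \ref{lem:signs}, the leader of a false set has one sign of kurtosis and all its other members have the opposite sign. Number the signals so that $|\gamma_1|$ is smallest, and split the subsets of $\{1,\ldots,d\}$ into the $2^{d-1}$ pairs $\{\cS,\cS\cup\{1\}\}$ with $1\notin\cS$. If $\cS\cup\{1\}$ is false, its leader is $1$ by Lemma \ref{lem:perron}. The kurtoses in $\cS$ then have a common sign, so $\cS$ is not false. Thus each pair contains at most one false set, and the pair $\{\emptyset,\{1\}\}$ contains none. With uniqueness, this gives the bound.

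\emph{Attainment.} Take $k=1$ and $L=\{2,\ldots,d\}$. Choose $\gamma_1$ and $\kappa_1$ so that $C=1$, and let $g_l=6/\epsilon$ and $h_l=4/\epsilon^2$. In the variables $\eta_l=\xi_l/\epsilon$, each $M_j$ is $\epsilon^2$ times a fixed polynomial. As $\epsilon\to0$, the map \eqref{eq:map} therefore converges in $C^1$ on compact sets to
\[
\eta_l\mapsto3\eta_l^2-2\eta_l^3,\qquad l\in L .
\]
Every point of $\{0,1\}^{d-1}$ is a fixed point of this map with zero derivative. By the implicit function theorem, for small $\epsilon$ there is an attracting fixed point of \eqref{eq:map} near each of them. Lemma \ref{lem:pad} takes care of the noise coordinates. The $2^{d-1}-1$ points near the non-zero vertices are false.
\end{proof}

\subsection{Proofs of Section \ref{sec:all}}

\begin{proof}[Proof of Theorem \ref{theo:cascade}]
For small $t>0$, put
\[
f(t):=\frac{(1+t)(1+6t)}{t(1-4t)},\qquad \chi(t):=\frac{(1-t^3/4)^2}{(1-t^2/6)^2},\qquad \tilde f(t):=\frac{f(t)\chi(t)}{1+t}.
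\]
Consider two signals with
\begin{equation}\label{eq:block}
g=6/\sqrt t,\qquad h=4/t,\qquad C=tf(t).
\end{equation}
At $\xi=\sqrt t$ we have $\rho=1$, $F=0$ and $H=3/5+O(t)$. By \eqref{eq:map} and \eqref{eq:DF}, this is a fixed point with derivative $1+\frac52(H-1)=O(t)$. Moreover, $tf(t)\to1$ and $f(t)-\tilde f(t)\to1$ as $t\to0$. Choose $t_*\le\min(\epsilon,1/8)$ so that, for all $t\le t_*$, the fixed point is attracting, $1\le tf(t)\le2$, $\chi(t)\ge1$ and $f(t)-\tilde f(t)\ge1/2$.

Set $t_{d-1}=t_*$. Given $t_{j+1}$, the intermediate value theorem provides $t_j\in(0,t_{j+1})$ with $\tilde f(t_j)=f(t_{j+1})$. Then $f(t_j)\ge f(t_{j+1})+1/2$, so $f(t_1)\ge(d-1)/2$.

Choose $\gamma_d,\kappa_d>0$ with $3(1-\alpha)\kappa_d^2/(\alpha\gamma_d^2)=f(t_1)$, and put $\bv_0=\be_d$. For $j=1,\ldots,d-1$, define recursively
\[
\gamma_j=\tfrac16\sqrt{t_j}\,K_3(\bv_{j-1}),\qquad \kappa_j=-\tfrac14t_jK_4(\bv_{j-1}),
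\]
\[
\bu_j=\frac{\be_j+\sqrt{t_j}\,\bv_{j-1}}{\sqrt{1+t_j}},\qquad \bv_j=\frac{\bv_{j-1}-\sqrt{t_j}\,\be_j}{\sqrt{1+t_j}},
\]
and finally $\bu_d=\bv_{d-1}$. The recursion is well defined, as $\bv_{j-1}$ is supported on $\{1,\ldots,j-1,d\}$. It gives
\[
K_3(\bv_j)=\frac{1-t_j^2/6}{(1+t_j)^{3/2}}K_3(\bv_{j-1}),\qquad K_4(\bv_j)=\frac{1-t_j^3/4}{(1+t_j)^2}K_4(\bv_{j-1}).
\]
Both sequences are positive and decreasing, so $z_d$ has the largest absolute cumulants. By induction,
\[
\frac{3(1-\alpha)K_4(\bv_{j-1})^2}{\alpha K_3(\bv_{j-1})^2}=f(t_j),\qquad j=1,\ldots,d-1 .
\]

The complement of $\bu_1,\ldots,\bu_{j-1}$ has the orthonormal basis formed by $\bv_{j-1}$ and the $\be_l$ with $l\ge j$, $l\ne d$. These vectors have disjoint supports, so the corresponding projections of $\bz$ are independent. Step $j$ is thus again an instance of our model. For $j<d$, the leader $z_j$ and the signal $\bv_{j-1}^T\bz$ satisfy \eqref{eq:block} with $t=t_j$. By Lemma \ref{lem:pad}, $\bu_j$ is an attracting fixed point at step $j$. So is $\bu_d$, being the only signal direction left at the last step.

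We have $u_{jj}^2=1/(1+t_j)\ge1-\epsilon$ for $j<d$. Since $\chi\ge1$, we also have $f(t_j)\ge f(t_1)\prod_{i<j}(1+t_i)^{-1}$. Hence
\[
u_{jd}^2=t_j\prod_{i\le j}(1+t_i)^{-1}\le\frac{t_jf(t_j)}{f(t_1)}\le\frac4{d-1},\qquad j<d .
\]
Finally $u_{dd}^2=u_{d-1,d}^2/t_*$, and the theorem holds with $c=8/t_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:sym}]
Let $\bE=\bV-\bV_0$ and $\bX=-\bE+\frac12\bE\bE^T\bV$. Orthonormality of the rows gives $\bE\bV^T+\bV\bE^T=\bE\bE^T$. Hence $\bX\bV^T+\bV\bX^T=\mathbf0$, and $\bX$ is a tangent direction at $\bV$. We show that the criterion increases along it.

Let $\sigma_k\le1/3$ be the norm of the $k$th row of $\bE$. Then $v_{kk}=1-\sigma_k^2/2\ge17/18$. The columns of $\bV$ have norm at most one, so for $k\le d$ the $k$th column of $\bE$ has squared norm at most $2-2v_{kk}=\sigma_k^2$. Since $X_{kk}=\sigma_k^2+\frac12(\bE\bE^T\bE)_{kk}$, we obtain
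\[
\tfrac56\sigma_k^2\le X_{kk}\le\tfrac76\sigma_k^2\le\tfrac7{54},\qquad |X_{kl}|\le\tfrac76\sigma_k\le\tfrac7{18}.
\]

Fix $r\in\{3,4\}$ and write $c_l=c_{rl}$. The derivative of $\sum_kK_r(\bv_k)^2$ along $\bX$ is $2r\sum_kK_r(\bv_k)B_k$, where $B_k:=\sum_lc_lv_{kl}^{r-1}X_{kl}$. With $n_k:=\sum_{l\ne k}|c_l|v_{kl}^2$,
\[
|K_r(\bv_k)-c_kv_{kk}^r|\le\tfrac13n_k,\qquad |B_k-c_kv_{kk}^{r-1}X_{kk}|\le\tfrac7{18}n_k .
\]
Put $Z_r:=\sum_kc_k^2\sigma_k^2$ and $\nu_k^2:=\sum_{l\ne k}c_l^2v_{kl}^2$. The Cauchy--Schwarz inequality gives $n_k\le\sigma_k\nu_k$, and the bound on the columns gives $\sum_k\nu_k^2\le Z_r$. Hence $\sum_k|c_k|n_k\le Z_r$ and $\sum_kn_k^2\le Z_r/9$. Therefore
\[
\sum_kK_r(\bv_k)B_k\ge\Big\{\frac56\Big(\frac{17}{18}\Big)^7-\frac7{18}-\frac7{162}-\frac7{486}\Big\}Z_r\ge\frac{Z_r}{10}.
\]
As $\bE\ne\mathbf0$, Assumption \ref{assu} gives $Z_3+Z_4>0$. The derivative of the criterion along $\bX$ is thus positive.
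\end{proof}

\end{document}
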